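# Population-Relative RLHF from Noiseless Comparisons: A Tight Bundle-Size Law for Submodular Annotators

Claude

*Autonomous unpublished manuscript*

## Abstract

Population-relative RLHF asks an annotator which of two responses better complements a reference population. We determine what this feedback can guarantee when annotators disagree and give only noiseless comparisons. We consider one prompt, a finite response set, and annotators with arbitrary monotone submodular utilities over the $N$ responses generated at deployment. The goal is an approximate core: no group could do much better than its expected utility by choosing its proportional share of the responses. If annotators compare bundles of at most $B$ responses in adaptively chosen queries, the best achievable factor is $\Theta(1+\log N/\log(B+1))$. The upper bound is attained by one policy, sampled independently and learned by self-play with polynomially many queries. The lower bound holds even with unlimited queries. Single-response comparisons therefore lose a factor $\Theta(\log N)$, and a constant factor requires $B=N^{\Omega(1)}$. With bundles of size proportional to $N$, a lottery over policies attains the factor $e/(e-1)+\epsilon$, up to an additive $O(\epsilon^{-7})$ times the annotator's largest single-response utility. With constant additive slack, no polynomial-query method beats $e/(e-1)$, even given exact utilities.

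## 1 Introduction

Anonymous (2027) proposed *population-relative RLHF* so that the trade-off between quality and diversity could be learned from people. An annotator sees a reference population and picks the better of two additions to it. The same work introduces *Set RLHF*, which compares whole sets of responses, and finds it weaker in experiments. Its theory gives convergence to a stationary point of a bi-level objective, assuming enough regularization for a unique equilibrium.

That theory leaves open whether the feedback contains enough information to produce a good policy. Two features make the question difficult. First, a label may reveal only which option is better. The experiments in that work use such noiseless labels, from which utility differences cannot be read off as Bradley–Terry logits. Second, people disagree about which responses are good and which are redundant, and their utilities have no common scale.

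We answer the question for monotone submodular utilities. We measure a policy by the *core*, which requires proportional treatment of every group and is unaffected by rescaling any annotator's utility. The two feedback formats are the endpoints of a family indexed by the number $B$ of responses in each option, and we analyze the whole family. Related work is discussed in Appendix A.

**Main Contributions**

- **A tight law.** The optimal core factor under noiseless comparisons is $\Theta(1+\log N/\log(B+1))$ (Theorems 1 and 3). Population-relative feedback thus gives a global guarantee with no parametric preference model. It is also weaker than set feedback by an unbounded factor.

- **The optimal constant from comparisons.** With large bundles, a lottery over policies attains $e/(e-1)+\epsilon$ with constant additive slack (Theorem 2). This is optimal for polynomially many queries (Proposition 1). The best polynomial-time factor we know of in the literature is 2, obtained from exact utilities, though with smaller slack.

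- **An ordinal self-bounding lemma.** The leave-one-out marginals of a monotone submodular function sum to at most its value. We show that set comparisons alone produce weights, with total at most 3, that upper bound every marginal's share of that value (Lemma 1). These weights define a population-relative reward. Under small KL regularization, every equilibrium of that reward has the core guarantee, whether or not it is unique (Corollary 1).

## 2 Formulation

### 2.1 Annotators and Bundle Comparisons

Fix a prompt and a set $\mathcal Y$ of $M$ responses. Annotators are drawn from a finitely supported distribution $\mu$. No bound depends on the size of its support.

**Assumption 1.** *Annotator $i$ has a monotone submodular utility $F_i:2^{\mathcal Y}\to\mathbb R_{\ge0}$ with $F_i(\emptyset)=0$.*

Examples include weighted coverage of ideas, the value of the best response in the set, and $\log\det(I+K_S)$ for a positive semidefinite kernel $K$. A sum of nonnegative quality scores may be added to any of these. A list has the utility of its underlying set. We write
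$$f_i(A\mid Z)=F_i(Z\cup A)-F_i(Z),\qquad \Delta_i=\max_yF_i(\{y\}).$$

**Assumption 2.** *A query consists of a reference population $Z$ and two bundles $A,A'$, each of size at most $B$. Annotator $i$ returns a bundle maximizing $F_i(Z\cup\cdot)$. Ties are broken by an arbitrary fixed rule.*

Population-relative feedback is the case $B=1$. Set feedback is the case $Z=\emptyset$, $B=N$.

### 2.2 The Core

At deployment the model produces a random list of at most $N$ responses. Let $u_i$ be annotator $i$'s expected utility for it. For a policy $\pi$, the list consists of $N$ independent samples. For a lottery over policies, one policy is drawn and then sampled $N$ times.

**Definition 1.** *The random list is in the $(\rho,\sigma)$-core if, for every group $C$ with $\mu(C)=\alpha>0$ and every $O\subseteq\mathcal Y$ with $|O|\le\alpha N$, some $i\in C$ satisfies*
$$F_i(O)\le\rho\,(u_i+\sigma\Delta_i).$$
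*We call the $(\rho,0)$-core the $\rho$-core.*

With one annotator, the $\rho$-core means a $\rho$-approximation to the best set of $N$ responses.

## 3 Algorithm Development

We convert comparisons into prices. Each annotator has a fixed budget to spread over a list, and a response that adds much value must receive a high price. Self-play then makes every response cheap on average over annotators. As a result, no group can afford a set that all its members greatly prefer.

For a reference population $Z$ and a list $A$, let $\lambda_j$ be the marginal value of entry $j$ given $Z$ and all other entries of $A$. Comparisons do not determine the ratios $\lambda_j/f(A\mid Z)$, even approximately. They do determine upper bounds with a small sum.

**Lemma 1 (Ordinal self-bounding).** *Under Assumptions 1–2, for a list $A$ of length $m$, $O(m^2)$ queries to one annotator yield prices $\phi_j\in[0,1]$ such that*
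$$\lambda_j\le\phi_j\,f(A\mid Z)\quad\text{for all }j,\qquad \sum_j\phi_j\le3\max\{1,\lceil\log_{B+1}m\rceil\}.$$

The procedure orders the list greedily. For each entry, it counts how many successive bundles of later entries beat that entry. A large count shows that the entry has a small share of the remaining value. A small count shows that the remaining value shrinks substantially after that entry. The two effects offset each other, and the prices telescope.

A *score* is a randomized procedure that queries annotator $i$ about a candidate $y$ and a reference list $z$, and returns $R_i(y\mid z)\in[0,G]$. Its population-relative reward is
$$r(y\mid\pi)=\mathbb E\,R_i(y\mid z),$$
where $i\sim\mu$ and the entries of $z$ are independent samples from $\pi$. The score has *budget* $b$ if $\sum_y\pi(y)r(y\mid\pi)\le b$ for every $\pi$.

> **Algorithm 1: Self-Play with Ordinal Prices**
>
> **Require:** a score with range $[0,G]$ and budget $b$; tolerance $\gamma\in(0,1]$; failure probability $\delta$.
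>
> **Initialize:** $w(y)=1$ for all $y$, and $T=\lceil16MG\log(2M/\delta)/(b\gamma^2)\rceil$.
>
> **For** $t=1,\dots,T$:
> 1. Set $\pi_t\propto w$.
> 2. Draw an annotator $i\sim\mu$, a uniform candidate $y$, and a reference list $z$ from $\pi_t$.
> 3. Multiply $w(y)$ by $1+\gamma R_i(y\mid z)/(4G)$.
>
> **Return** $\pi_1,\dots,\pi_T$.

Each round uses a fresh annotator, so identities need not be tracked across rounds.

**Lemma 2 (Self-play).** *With probability at least $1-\delta$, Algorithm 1 returns policies satisfying*
$$\frac1T\sum_{t=1}^Tr(y\mid\pi_t)\le(1+\gamma)b\qquad\text{for all }y\in\mathcal Y.\tag{1}$$

### 3.1 A Score for Every Bundle Size

Let $m=8N$ and $c=3\lceil\log_{B+1}m\rceil$, and let $z$ have $m-1$ entries. Insert $y$ into $z$ at a uniformly random position and apply Lemma 1 with $Z=\emptyset$. Writing $\phi(y)$ for the price of the inserted entry, set
$$R_i(y\mid z)=m\big(\phi(y)+c\cdot\mathbf 1\{\text{the inserted entry is first in the greedy order}\}\big).\tag{2}$$
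If $y\sim\pi$, the augmented list is i.i.d. and independent of the insertion position. The inserted entry therefore receives a $1/m$ share of the total price in expectation, and it is first with probability $1/m$. So (2) has budget $b=2c$, and we may take $G=2cm$.

### 3.2 A Sharper Score for Large Bundles

Comparing groups of entries reduces the total price from 3 to almost 1, at the cost of two error terms.

**Lemma 3 (Sharp prices).** *Let $s\ge3$ be an integer. For a list $A$ of length $m$, put $\Gamma=f(A\mid Z)$ and $\kappa=\sum_{y\in A}f(y\mid Z)-\Gamma$. Under Assumptions 1–2 with $B\ge m-1$, $O(m^2)$ queries yield prices $\phi_j\ge0$ such that*
$$\lambda_j\le\phi_j\,(\Gamma+s\kappa+s^2\Delta)\quad\text{for all }j,\qquad\sum_j\phi_j\le1+6/s.$$
*Each query compares two disjoint nonempty sublists of $A$, given $Z$ and some other entries of $A$.*

Let $L=s^4$ and $m=\lfloor N/L\rfloor$. Let $z$ consist of $L$ blocks $A_1,\dots,A_L$ of length $m$, and write $Z_l=A_1\cup\dots\cup A_l$. For each $l>s^3$, insert $y$ into $A_l$ at a uniformly random position and apply Lemma 3 with reference population $Z_{l-1}$. If $\phi_l(y)$ is the resulting price, set
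$$R_i(y\mid z)=\frac{m+1}{L}\sum_{s^3<l\le L}\phi_l(y).\tag{3}$$
The same symmetry argument gives budget $b=1+6/s$, and we may take $G=(m+1)b$.

## 4 Finite-Time Analysis

Both theorems hold under Assumptions 1–2. Each uses $O(MN\log(2M/\delta))$ annotator draws, $O(N^2)$ queries per draw, and a polynomial number of arithmetic operations.

**Theorem 1.** *For any $N,B\ge1$, run Algorithm 1 with score (2) and $\gamma=1$. With probability at least $1-\delta$, the policy $\bar\pi=\frac1T\sum_t\pi_t$ is in the $\rho$-core for*
$$\rho=126\,\lceil\log_{B+1}(8N)\rceil.$$
*All reference populations have fewer than $8N$ responses.*

This guarantee has no additive slack, and its factor does not depend on $M$.

**Theorem 2.** *There is an absolute constant $s_0$ with the following property. Let $s\ge s_0$ be an integer, $N\ge s^4$, and $B\ge\lfloor N/s^4\rfloor$. Run Algorithm 1 with score (3) and $\gamma=1/s$. With probability at least $1-\delta$, the uniform lottery over $\pi_1,\dots,\pi_T$ is in the*
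$$\Big(\frac e{e-1}+O(1/s),\;3s^7\Big)\text{-core}.$$
*Every query is equivalent to a comparison of two sets of at most $N$ responses.*

The last statement means that Theorem 2 can be implemented with set feedback.

The proofs use only condition (1). They therefore also apply to the lower-level game of Anonymous (2027). Given a full-support anchor $\pi_{\rm KL}$ and a weight $\tau\ge0$, call $\pi$ an *equilibrium* if it maximizes
$$\pi'\mapsto\sum_y\pi'(y)r(y\mid\pi)-\tau\,{\rm KL}(\pi'\|\pi_{\rm KL}).$$
Equilibria exist by Kakutani's theorem, since $r$ is continuous in $\pi$.

**Corollary 1.** *Take the score and parameters of either theorem, and suppose $\tau\max_y\log(1/\pi_{\rm KL}(y))\le\gamma b$. Then every equilibrium policy satisfies that theorem's core guarantee.*

Indeed, comparing $\pi$ with the point mass at $y$ gives $r(y\mid\pi)\le b+\tau\log(1/\pi_{\rm KL}(y))$. This is (1) with $T=1$.

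## 5 Lower Bounds

**Theorem 3.** *Suppose $K=\lfloor\log N/(2\log(2B+2))\rfloor\ge1$. Consider any learner that makes arbitrarily many adaptive queries with bundles of size at most $B$, and outputs any distribution over lists of at most $N$ responses. There is an instance with additive utilities on which, with probability at least $1/2$, the output is outside the $(\rho,\sigma)$-core for all $\rho<K/52$ and $\sigma\le\sqrt N/K$.*

Theorems 1 and 3 give the law $\Theta(1+\log N/\log(B+1))$. Theorem 3 allows reference populations of any size, so showing more references cannot replace comparing larger bundles. The constant in Theorem 2 is optimal by a standard construction.

**Proposition 1.** *Fix $\rho<e/(e-1)$ and $\sigma\ge0$. Finding a random list in the $(\rho,\sigma)$-core with probability at least $2/3$ requires $e^{\Omega(N)}$ queries. This holds even with one annotator, $M=O(N)$, and queries that return exact utilities.*

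**Scope.** Our algorithms are tabular and choose their queries adaptively. We do not analyze label noise or function approximation. We also do not claim that the Jaccard and Vendi rewards used by Anonymous (2027) satisfy Assumption 1. Our separation concerns the information in the labels, so it is compatible with the optimization difficulties they observe for Set RLHF.

## References

Anonymous. Population-relative RLHF for LLM output diversity: A bi-level optimization approach. Submitted to ICLR, 2027.

S. Agrawal, Y. Ding, A. Saberi, and Y. Ye. Correlation robust stochastic optimization. *SODA*, 2010.

S. Arora, E. Hazan, and S. Kale. The multiplicative weights update method: A meta-algorithm and applications. *Theory of Computing*, 2012.

M.-F. Balcan, E. Vitercik, and C. White. Learning combinatorial functions from pairwise comparisons. *COLT*, 2016.

S. Boucheron, G. Lugosi, and P. Massart. A sharp concentration inequality with applications. *Random Structures & Algorithms*, 2000.

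Y. Cai and W. Zheng. Asymptotic universal alignment: A new alignment framework via test-time scaling. arXiv:2601.08777, 2026.

S. Ebadian, A. Kahng, D. Peters, and N. Shah. Optimized distortion and proportional fairness in voting. *ACM Transactions on Economics and Computation*, 2024.

D. Foley. Lindahl's solution and the core of an economy with public goods. *Econometrica*, 1970.

P. Gölz, N. Haghtalab, and K. Yang. Distortion of AI alignment: Does preference optimization optimize for preferences? *NeurIPS*, 2025.

M. Hoefer and B. Kodric. Combinatorial secretary problems with ordinal information. *ICALP*, 2017.

Z. Jiang, K. Munagala, and K. Wang. Approximately stable committee selection. *STOC*, 2020.

I.-A. Mavrov, K. Munagala, and Y. Shen. Fair multiwinner elections with allocation constraints. arXiv:2305.02868, 2023.

K. Munagala, Y. Shen, K. Wang, and Z. Wang. Approximate core for committee selection via multilinear extension and market clearing. *SODA*, 2022.

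G. Nemhauser and L. Wolsey. Best algorithms for approximating the maximum of a submodular set function. *Mathematics of Operations Research*, 1978.

L. Savage. *The Foundations of Statistics*. Wiley, 1954.

*Submodular maximization with comparison oracle: Continuous greedy without values.* arXiv:2612.48037.

J. Vondrák. Symmetry and approximability of submodular maximization problems. *SIAM Journal on Computing*, 2013.

# Appendix

## A Related Work

**Alignment with heterogeneous preferences.** Gölz et al. (2025) study the welfare lost by pairwise feedback over single responses. Cai and Zheng (2026) use self-play to obtain optimal win rates when each user picks a favorite among several samples. Our annotators value the whole set, and our benchmark lets each group choose a set of its own.

**Approximate core.** For submodular utilities with known values, Munagala et al. (2022) compute a fractional 2-approximate core and a constant-factor committee. Mavrov et al. (2023) obtain factor 2 with slack $\sigma=1$. Theorem 2 improves that factor and needs only comparisons, but its output is random and its slack is larger. Jiang et al. (2020) prove that approximately stable committees exist for arbitrary monotone preferences. Their notion is ordinal, but their construction does not run in polynomial time.

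The closest ordinal result is by Ebadian et al. (2024). For utilities linear in a distribution over $M$ alternatives, they show that rankings give a $\Theta(\log M)$-approximate core. Our case $B=1$ is a submodular counterpart, with $\log N$ in place of $\log M$. Theorem 3 is in the spirit of their lower bound and adds the dependence on $B$.

**Comparison oracles.** Balcan et al. (2016) learn set functions from comparisons, and Hoefer and Kodric (2017) use rankings of marginal values. A recent paper (arXiv:2612.48037) recovers continuous-greedy guarantees for one submodular function from set comparisons. Our problem requires simultaneous guarantees for many functions on unrelated scales.

**Borrowed techniques.** Certifying the core by prices goes back to Foley (1970), and calibrating values by comparing unions goes back to Savage (1954). Self-bounding functions are due to Boucheron et al. (2000). Lemma 2 is a multiplicative-weights argument (Arora et al., 2012). The last step of Theorem 1 is a correlation-gap bound (Agrawal et al., 2010). Proposition 1 follows Nemhauser and Wolsey (1978) and Vondrák (2013). The new ingredients are Lemmas 1 and 3 and the rewards built from them.

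## B Frequently Used Notation and Inequalities

We drop the annotator index when it is fixed. Entries of a list are distinguished by position. Monotonicity and submodularity give
$$F(O)\le F(Z)+\sum_{o\in O}f(o\mid Z).\tag{4}$$

**Greedy order.** With $O(m^2)$ single-response queries, we can order a list as $y_1,\dots,y_m$ so that $y_j$ maximizes $f(\cdot\mid P_{j-1})$ among the remaining entries. Here $P_j=Z\cup\{y_1,\dots,y_j\}$. Put $x_j=f(y_j\mid P_{j-1})$. Then
$$x_1\ge\dots\ge x_m,\qquad\lambda_j\le x_j,\qquad f(y_k\mid S)\le x_j\quad\text{if }k\ge j\text{ and }S\supseteq P_{j-1}.\tag{5}$$

**A member with a low total score.** Assume (1). Draw $t$ uniformly and then draw $z$ from $\pi_t$. Fix $C$ and $O$ as in Definition 1. Scores are nonnegative, so summing (1) over $O$ and dividing by $\alpha$ shows that some $i\in C$ satisfies
$$\mathbb E\sum_{o\in O}R_i(o\mid z)\le(1+\gamma)bN.\tag{6}$$

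## C Proof of Theorem 1

Here $G/b=8N$, which gives the stated complexity. By Lemma 2 we may assume (1). Fix $C$, $O$ and the member $i$ from (6), and let
$$\Psi=\frac1m\sum_{o\in O}R_i(o\mid z).$$
Then $\mathbb E\Psi\le4cN/m=c/2$, so $\Psi<c$ with probability at least $1/2$.

On this event, no $o\in O$ is first in its greedy order. Hence $F(\{o\})\le F(z)$, and so $F(z\cup\{o\})\le2F(z)$. Lemma 1 gives $f(o\mid z)\le2\phi(o)F(z)$. By (4), $F(O)\le(1+2c)F(z)$. Therefore
$$\mathbb EF(z)\ge\frac{F(O)}{2(1+2c)}.$$

Let $z'_k$ consist of $k$ independent samples from $\bar\pi$, independent of $z$, and put $v_k=\mathbb EF(z'_k)$. Each entry of $z$ has law $\bar\pi$, so (4) gives
$$v_{k+1}-v_k=\frac1{m-1}\,\mathbb E\sum_{y\in z}f(y\mid z'_k)\ge\frac{\mathbb EF(z)-v_k}{m-1}.$$
Thus $u_i=v_N\ge(1-e^{-1/8})\,\mathbb EF(z)\ge\mathbb EF(z)/9$. It follows that
$$F(O)\le18(1+2c)\,u_i\le126\lceil\log_{B+1}(8N)\rceil\,u_i.\qquad\blacksquare$$

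## D Proof of Theorem 2

Write $\epsilon=1/s$. Since $m+1\le2N/s^4$, the stated complexity holds. Each side of a query omits at least one entry of the augmented block, so it contains at most $Lm\le N$ responses.

Assume (1), and fix $C$, $O$ and the member $i$ from (6). Put $V=F(O)$, which we may assume is positive, and $u=u_i$. Define
$$\Psi_l=\sum_{o\in O}\phi_l(o),\qquad\Psi=\sum_{l>s^3}\Psi_l.$$
Since $N/(m+1)\le L$, (6) gives
$$\mathbb E\Psi\le(1+\epsilon)(1+6\epsilon)L^2.\tag{7}$$

Let $\Gamma_l$ and $\kappa_l$ be the quantities of Lemma 3 for the block $A_l$ given $Z_{l-1}$. Inserting one response increases each by at most $\Delta$. Put
$$D_l=V-F(Z_l),\qquad e_l=s\kappa_l+3s^2\Delta,\qquad E=\sum_{l>s^3}e_l.$$
Then $\Gamma_l=D_{l-1}-D_l$. Lemma 3 and (4) give
$$D_l\le\Psi_l(\Gamma_l+e_l)\qquad(l>s^3).\tag{8}$$

**Bounding the errors.** Condition on $t$. The expected gain from the $k$th independent sample is nonincreasing in $k$. Consequently $\mathbb E\Gamma_l$ is nonincreasing, and
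$$\mathbb E\sum_{y\in A_l}f(y\mid Z_{l-1})\le\mathbb E\Gamma_{l-1}.$$
So $\mathbb E\kappa_l\le\mathbb E\Gamma_{l-1}-\mathbb E\Gamma_l$. Telescoping and then averaging over $t$ gives
$$\sum_{l>s^3}\mathbb E\kappa_l\le\mathbb E\Gamma_{s^3}\le u/s^3.$$
Hence
$$s\,\mathbb E[E]\le\epsilon u+3s^7\Delta.\tag{9}$$

**Bounding the deficit.** We claim that, in every realization,
$$D_L\le\epsilon V+\frac{xV}{e}+sE,\qquad\text{where }x=\frac{(1+\epsilon)\Psi}{(1-2\epsilon)^2L^2}.\tag{10}$$
This is immediate if $D_L\le\epsilon V$, so assume $d=D_L/V>\epsilon$.

Call $l$ *steep* if $D_{l-1}>(1+\epsilon)D_l$. There are at most $s^2$ steep indices, because $(1+\epsilon)^{s^2}>s>D_0/D_L$. The set $I$ of non-steep indices $l>s^3$ therefore has size at least $(1-2\epsilon)L$. For $l\in I$,
$$\frac{\Gamma_l}{D_l}\le(1+\epsilon)\frac{\Gamma_l}{D_{l-1}}\le(1+\epsilon)\log\frac{D_{l-1}}{D_l}.$$
Put $\xi=sE/V$. By (8) and Cauchy–Schwarz,
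$$(1-2\epsilon)^2L^2\le\Psi\sum_{l\in I}\frac{\Gamma_l+e_l}{D_l}\le(1+\epsilon)\Psi\,\big(\log(1/d)+\xi\big).$$
This says $1/x\le\log(1/d)+\xi$. Since $d\le1$,
$$d-\xi\le de^{-\xi}\le e^{-1/x}\le x/e,$$
which proves (10).

Finally, $V-u\le\mathbb ED_L$. Taking expectations in (10) and using (7) and (9),
$$\left(1-\epsilon-\frac{(1+\epsilon)^2(1+6\epsilon)}{e(1-2\epsilon)^2}\right)V\le(1+\epsilon)u+3s^7\Delta.$$
The coefficient on the left is $1-1/e-O(\epsilon)$, which proves the theorem. ∎

## E Proofs of the Lower Bounds

### E.1 Proof of Theorem 3

Put $Q=B+1$ and $D=2Q$, so that $D^K\le\sqrt N$. Take a complete $D$-ary tree of depth $K$. Its leaves are the annotators, with equal weights. Each node at depth $1,\dots,K$ owns $N$ distinct responses.

We define instances $j=1,\dots,K$ with additive utilities. In instance $j$, an annotator values each response of its depth-$l$ ancestor (itself if $l=K$) at
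$$w_l=\begin{cases}Q^{l-j},&l\ge j,\\2^{-K}Q^{l-j},&l<j.\end{cases}$$
All other responses have value zero.

**The instances are indistinguishable.** In every instance $w_l>Bw_{l-1}$. For each bundle in a query, count its valued responses outside $Z$ at each depth. The deepest level at which the two counts differ decides the comparison. If all counts agree, there is a tie, which we break identically in all instances. The answers, and hence the law of the learner's output, do not depend on $j$.

**Some instance is poorly served.** Let $n_l$ be the expected number of distinct depth-$l$ responses under the output distribution, so $\sum_ln_l\le N$. Each such response is valued by a $D^{-l}$ fraction of annotators. The average utility in instance $j$ is therefore $a_jND^{-j}$, where
$$a_j=\sum_{l\ge j}2^{j-l}\frac{n_l}N+2^{-K}\sum_{l<j}2^{j-l}\frac{n_l}N.$$
Summing geometric series gives $\sum_ja_j\le3$. Some $j$ thus has $\mathbb Ea_j\le3/K$, and then $a_j\le6/K$ with probability at least $1/2$.

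**A group objects.** On that event, some depth-$j$ node has average utility at most $a_jND^{-j}$ among its leaves. At least half of these leaves have $u_i\le2a_jND^{-j}$. Call this group $C$. Its weight is at least $D^{-j}/2$.

Let $O$ consist of $\lfloor ND^{-j}/2\rfloor\ge ND^{-j}/4$ responses owned by the node. For every $i\in C$ we have $F_i(O)=|O|$, and
$$u_i\le\frac{48}K\,F_i(O),\qquad\Delta_i=Q^{K-j}\le\sqrt N\,D^{-j}\le\frac4{\sqrt N}\,F_i(O).$$
If $\sigma\le\sqrt N/K$, then $u_i+\sigma\Delta_i\le(52/K)F_i(O)$ for all $i\in C$. ∎

### E.2 Proof of Proposition 1

Fix a small $\theta>0$ with $\rho(1-1/e)<1-\theta$. Let $M=\lceil2(1+\log(1/\theta))/\theta\rceil N$, and draw a uniformly random set $O$ of size $N$.

Let $p(a)=e^{-a/N}$ for $a\le\theta N$, and continue $p$ along its tangent line for $\theta N\le a\le N$. Define
$$F(S)=\min\big\{1-\theta,\;1-p(|S\cap O|)\,e^{-|S\setminus O|/N}\big\}.$$
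Since $p$ is nonnegative, decreasing and convex, the second expression is monotone submodular. Truncation preserves this. Also $F(O)=1-\theta$ and $\Delta\le1/N$.

Let $F_0(S)=\min\{1-\theta,\,1-e^{-|S|/N}\}$. If $|S|>N(1+\log(1/\theta))$, then $F(S)=F_0(S)=1-\theta$. For any fixed smaller $S$, the two agree unless $|S\cap O|>\theta N$. By the Chernoff bound for sampling without replacement, this has probability at most $e^{-\theta N/6}$.

A learner making at most $e^{\theta N/12}$ queries therefore sees the answers of $F_0$ with probability $1-o(1)$. Its output under $F_0$ is independent of $O$. A list drawn from that output satisfies $F=F_0\le1-1/e$, except with probability $e^{-\theta N/6}$. By Markov's inequality, the learner has $u+\sigma\Delta\le1-1/e+o(1)$ with probability $1-o(1)$. The set $O$ then violates the core condition for large $N$. ∎

## F Proofs of Lemmas

### F.1 Proof of Lemma 1

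Use the greedy order and put $\Gamma=f(A\mid Z)$. Split the positions into the bands
$$(0,\,B+1],\quad(B+1,\,(B+1)^2],\quad\dots,$$
truncating the last band at $m$. It suffices to price each band with total at most 3.

Fix a band $(a,a']$. For $j$ in the band, define
$$T_j=\sum_{k=j}^{a'}x_k,\qquad U_j=T_j+a\,x_j,$$
and set $T_{a'+1}=U_{a'+1}=0$. By (5),
$$U_{a+1}\le\Gamma,\qquad U_j-U_{j+1}\ge x_j.\tag{11}$$

**The queries for position $j$.** Start with $S=P_{j-1}$ and an empty bundle $H$. Scan $y_{j+1},\dots,y_{a'}$. Add each entry to $H$, and compare $H$ with $\{y_j\}$ given $S$.

- If $H$ wins, close it as a *success*.
- If $H$ loses and has $B$ entries, close it as a *failure*.

After closing a bundle, add it to $S$ and empty $H$. A nonempty bundle left at the end counts as a failure. Let $r_j$ be the number of successes, and put
$$h_j=\frac1{r_j+1+a}.$$
All failures except possibly the last have $B$ entries. So there are at most $\lceil(a'-j)/B\rceil\le a+1$ failures.

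**Successes bound the marginal.** Each success gains $f(H\mid S)\ge f(y_j\mid S)\ge\lambda_j$. Adding $y_j$ after all the bundles also gains at least $\lambda_j$. The gains of all bundles and of $y_j$ sum to $T_j$, so $(r_j+1)\lambda_j\le T_j$. Together with $\lambda_j\le x_j$, this gives
$$\lambda_j\le h_jU_j.\tag{12}$$

**The count also bounds the remaining value.** By (5), a failure gains at most $f(y_j\mid S)\le x_j$. A success gains at most $2x_j$: without its last entry it was empty or lost the comparison, and its last entry gains at most $x_j$. Hence
$$T_{j+1}\le f(\{y_{j+1},\dots,y_{a'}\}\mid P_{j-1})\le(2r_j+a+1)\,x_j.$$
It follows that $U_{j+1}\le2x_j/h_j$. By (11),
$$U_j\ge(1+h_j/2)\,U_{j+1}.\tag{13}$$

**The prices.** Set $t_{a+1}=1$ and $t_{j+1}=t_j/(1+h_j/2)$, and let $\phi_j=h_jt_j$. These numbers depend only on the answers to the queries. By (11) and (13), $U_j\le t_j\Gamma$. So (12) gives $\lambda_j\le\phi_j\Gamma$. Finally,
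$$\phi_j=(2+h_j)(t_j-t_{j+1})\le3(t_j-t_{j+1}),$$
and the prices in the band sum to at most 3. Each scan uses at most $m$ queries. ∎

### F.2 Proof of Lemma 2

Let $X_t(y)$ equal $M$ times the observed score if $y$ is the candidate in round $t$, and zero otherwise. Then $X_t(y)\in[0,MG]$, and its conditional mean is $r_t(y)=r(y\mid\pi_t)$. With $\eta=\gamma/(4MG)$, the final weights are
$$w(y)=\prod_t(1+\eta X_t(y)).$$

In round $t$, the total weight is multiplied by $1+\eta\sum_y\pi_t(y)X_t(y)$, whose conditional mean is at most $1+\eta b$. By Markov's inequality, with probability at least $1-\delta/2$,
$$\log w(y)\le\eta bT+\log(2M/\delta)\quad\text{for all }y.$$

Next, $(1+a)^{-1}\le1-a+a^2$ for $a\ge0$. The conditional mean of $(1+\eta X_t(y))^{-1}$ is therefore at most $\exp(-\eta(1-\gamma/4)r_t(y))$. It follows that
$$\mathbb E\left[\frac{\exp\big(\eta(1-\gamma/4)\sum_tr_t(y)\big)}{w(y)}\right]\le1.$$
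By Markov's inequality and a union bound, with probability at least $1-\delta/2$,
$$\eta(1-\gamma/4)\sum_tr_t(y)\le\log w(y)+\log(2M/\delta)\quad\text{for all }y.$$

Combining the two events and using the choice of $T$,
$$\frac1T\sum_tr_t(y)\le\frac{1+\gamma/2}{1-\gamma/4}\,b\le(1+\gamma)b.\qquad\blacksquare$$

### F.3 Proof of Lemma 3

Write $\epsilon=1/s$ and $\Gamma'=\Gamma+s^2\Delta$. Split the greedy order into consecutive groups $G_1,\dots,G_q$ of size $s$, the last possibly smaller. Define
$$g_k=\sum_{j\in G_k}x_j,\qquad T_k=\sum_{k'\ge k}g_{k'},\qquad U_k=T_k+s\,g_k.$$
By (5), $U_1\le\Gamma'$ and $U_k-U_{k+1}\ge g_k$. Also, every entry after $G_k$ has marginal value at most $g_k/s$ given the greedy prefix through $G_k$.

**The queries for group $k<q$.** Let $P$ be the greedy prefix before $G_k$, including $Z$. Scan the entries after $G_k$ and collect them into a bundle $H$. Close $H$ as soon as it wins against $G_k$ given $P$, and then start a new bundle. The reference population stays equal to $P$ throughout. Let $r_k$ be the number of closed bundles, and put $h_k=1/(r_k+1+s)\le\epsilon$.

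**Bounding the group's value.** Each closed bundle has $f(H\mid P)\ge g_k$. Moreover, $\kappa=\sum_j(f(y_j\mid Z)-x_j)$ is a sum of nonnegative terms. So
$$r_kg_k\le\sum_{j\text{ after }G_k}f(y_j\mid Z)\le T_{k+1}+\kappa,$$
which gives
$$g_k\le h_k(U_k+\kappa).\tag{14}$$

**Bounding the remaining value.** A closed bundle without its last entry gains at most $g_k$ given $P$, and so does the leftover bundle. Every bundle therefore gains at most $(1+\epsilon)g_k$ given $P\cup G_k$. By subadditivity, $T_{k+1}\le(r_k+1)(1+\epsilon)g_k$. Hence $U_{k+1}\le(1+\epsilon)g_k/h_k$, and
$$U_k\ge\Big(1+\frac{h_k}{1+\epsilon}\Big)U_{k+1}.$$
Set $t_1=1$ and $t_{k+1}=t_k/(1+h_k/(1+\epsilon))$. Then
$$U_k\le t_k\Gamma',\qquad h_kt_k\le(1+2\epsilon)(t_k-t_{k+1}).\tag{15}$$

**The prices.** Let $k^\ast$ be the first index with $t_{k^\ast}<\epsilon$, or $q$ if there is none. We price the entries in three parts.

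1. Give each entry of $G_1$ the price $\epsilon^2$. This is valid because $\lambda_j\le\Delta\le\epsilon^2\Gamma'$. The total is at most $\epsilon$.

2. For $k<k^\ast$, give each entry of $G_{k+1}$ the price $h_kt_k/s$. Since $t_k\ge\epsilon$, (14) and (15) give
$$\lambda_j\le\frac{g_k}s\le\frac{h_kt_k}{s}\,(\Gamma'+s\kappa).$$
By (15), the total is at most $1+2\epsilon$.

3. If entries remain after $G_{k^\ast}$, their joint gain is at most $U_{k^\ast}\le\epsilon\Gamma'$. Apply Lemma 1 to them, with the prefix through $G_{k^\ast}$ as the reference population. Their leave-one-out marginals are unchanged, and they fit in one band. Multiplying the resulting prices by $\epsilon$ gives valid prices with total at most $3\epsilon$.

The prices sum to at most $1+6\epsilon$, and the procedure uses $O(m^2)$ queries. ∎
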